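# Doubly Robust Joint Training of Outcome and Propensity Models via a Product Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural estimators of treatment effects often fit an outcome model and a propensity score model by minimizing a single loss. Their guarantees assume that one of the two fits converges to the truth. Yet in a joint loss, a wrong model can pull a correct one away from the truth. In this paper, we ask whether some loss is immune to this feedback. We show that, if the conditional variance of the outcome does not depend on the treatment, there is such a loss and essentially only one. It *multiplies* the squared residual, plus a constant, by the exponential loss of the propensity model. Given a correct model for the treatment effect, its joint minimizers recover that effect whenever either of the other two models is correct. This holds for arbitrary bounded model classes, heterogeneous effects, and discrete or continuous treatments. For finitely many treatments, we prove without any regularity assumption that every doubly robust pointwise loss contains this product, and that the variance condition is necessary. We also give finite-sample bounds for the joint minimizer and an efficient version of orthogonal regularization.

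## 1. Introduction

Estimating a treatment effect from observational data requires adjusting for confounders. One can model the outcome, the treatment assignment, or both. *Doubly robust* estimators use both and remain consistent when one of the two models is wrong. They are usually computed in stages, with the nuisance models fitted first and then held fixed.

Deep learning favors a single objective. Hatt and Feuerriegel (2021) train their estimator DONUT by minimizing the sum of a squared error, a cross-entropy, and the orthogonal regularizer

$$
\frac1n\sum_{i=1}^n\Big(Y_i-\psi^*T_i-\mu(X_i,0)-\epsilon\,(T_i-\pi(X_i))\Big)^2. \tag{1}
$$

The minimum is taken jointly over the outcome model $\mu$, the propensity model $\pi$, and a scalar $\epsilon$. Here $\psi^*$ is the average effect implied by $\mu$, and $Y_i-\psi^*T_i$ is a *pseudo outcome* from which the effect has been removed. Their Proposition 1 claims asymptotic normality for a homogeneous effect, on the condition that one of the jointly trained models converges to the truth.

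This condition concerns the output of training, and it is stronger than correct specification. If the outcome model is wrong, the optimizer can use $\pi$ to explain what $\mu$ missed. A correct propensity model then need not converge to the propensity score. This raises a question:

> *Is there a fixed loss whose joint minimizer recovers the treatment effect whenever either model class is correct?*

In this paper, we construct such a loss, starting from the pseudo outcome. When the pseudo outcome is exact, unconfoundedness makes it orthogonal to the treatment assignment, as DONUT requires. It does the same for the *square* of the pseudo outcome. A squared residual can therefore multiply a propensity loss without moving its minimum. For a binary treatment with baseline $f$ and conditional effect $\theta$, we obtain

$$
\Big(\alpha+\big(Y-f(X)-(T-\tfrac12)\theta(X)\big)^2\Big)\,\exp\!\Big(-(T-\tfrac12)\operatorname{logit}\pi(X)\Big). \tag{2}
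$$

Our **contributions** are as follows:

1. We prove that (2), and its extension to general treatments, is doubly robust above a sharp threshold for $\alpha$. For bounded outcomes it is also jointly convex (Theorem 1).
2. We prove that it is unique up to scale, an additive proper scoring rule, and terms that do not involve the models. We also show that its variance condition is necessary (Theorem 2).
3. We derive convergence rates for the jointly trained models from the model classes alone (Theorem 3). After adding a centered version of (1), we attain the asymptotic variance claimed for DONUT (Theorem 4).

## 2. Related Work

Joint training with a perturbation parameter goes back to targeted regularization (Shi et al., 2019). Later versions include Nie et al. (2021) and Chernozhukov et al. (2022). As with DONUT, their justification rests on the accuracy of the fitted nuisance models. Zhang et al. (2020) learn importance weights and a predictor jointly by minimizing an upper bound on the test risk, and guarantee the best risk up to a constant factor. Bahadori et al. (2022) point out that training weights directly on a weighted regression loss gives degenerate solutions.

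The Bayesian literature knows the obstacle as *model feedback* (Zigler et al., 2013). Robins et al. (2015) and Saarela et al. (2016) explain why likelihood-based inference does not yield double robustness. Remedies cut the feedback or repeat a two-stage fit within each posterior draw (Luo et al., 2021). More generally, a quantity computable by two successive minimizations need not be computable by a joint one (Fissler and Hoga, 2021).

Each factor of (2) is known. For a *fixed* propensity model, (2) is a case of the doubly robust weighted least squares of Wallace and Moodie (2015), which is closely related to G-estimation (Robins et al., 1992). The second factor is the boosting loss (Friedman et al., 2000), one of the covariate balancing scoring rules of Zhao (2019). Its form for general treatments appears in interaction screening and exponential family learning (Vuffray et al., 2016; Shah et al., 2021). Our uniqueness proof builds on the characterizations of proper losses by Savage (1971) and Gneiting and Raftery (2007).

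To our knowledge, it has not been observed that the product of these factors can be minimized over all models at once, or that this property characterizes it.

## 3. Problem Setup

We observe $n$ independent copies of $(X,T,Y)$. The treatment $T$ takes values in a measurable space $\mathcal T$, on which the analyst chooses a reference probability $\kappa$. For a function $g(x,t)$, write $\bar g(x)=\int g(x,t)\,\kappa(dt)$. We call $g$ *centered* if $\bar g=0$.

We take $\mu_0(x,t)=\mathbb E[Y\mid X=x,T=t]$ to be bounded and decompose it as

$$
\mu_0(x,t)=f_0(x)+\tau_0(x,t),\qquad f_0=\bar\mu_0 .
$$

The *baseline* $f_0$ is a nuisance. The centered function $\tau_0$ is our target.

**Assumption 1** (*Consistency and unconfoundedness.*) $Y=Y(T)$, *and the potential outcomes are independent of* $T$ *given* $X$.

The conditional effect of $t$ versus $t'$ is then $\tau_0(x,t)-\tau_0(x,t')$. Averaging over $X$ gives the average treatment effect.

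**Assumption 2** (*Positivity.*) *Given* $X=x$, *the treatment has a density* $p_0(x,\cdot)$ *with respect to* $\kappa$, *and* $h_0=\log p_0-\overline{\log p_0}$ *satisfies* $|h_0|\le L$.

**Assumption 3** (*Equal variances.*) *The function* $\sigma^2(x,t)=\operatorname{Var}(Y\mid X=x,T=t)$ *is integrable and does not depend on* $t$.

The variance may depend on $x$ in any way. Assumption 3 follows from Assumption 1 when the outcomes are square integrable and the individual effects $Y(t)-Y(t')$ are functions of $X$. It is weaker than the homoskedastic Gaussian noise used in the proof of Proposition 1 of Hatt and Feuerriegel (2021).

Let $\mathcal H_f,\mathcal H_\tau,\mathcal H_h$ be model classes for $f_0,\tau_0,h_0$. Members of the last two are centered, and $|h|\le L$ for $h\in\mathcal H_h$. A class is *correct* if it contains the true function.

**Definition 1.** A loss is *doubly robust* if the following holds whenever $\mathcal H_\tau$ and at least one of $\mathcal H_f,\mathcal H_h$ are correct: every minimizer of the expected loss over $\mathcal H_f\times\mathcal H_\tau\times\mathcal H_h$ has $\tau=\tau_0$ almost everywhere.

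## 4. A Product Loss for Estimating Treatment Effects

### 4.1 Proposed Loss

For $\alpha>0$, we define the *product loss*

$$
\ell(f,\tau,h)=\Big(\alpha+\big(Y-f(X)-\tau(X,T)\big)^2\Big)\,e^{-h(X,T)}, \tag{3}
$$

and we write $R=\mathbb E\,\ell$. For a binary treatment and uniform $\kappa$, this is (2).

The weight $e^{-h}$ is the inverse of the modeled treatment density, multiplied by the geometric mean of that density under $\kappa$. The normalizing constant of the density cancels, so it never has to be computed.

### 4.2 Intuition: Why the Product Loss Has No Harmful Feedback

The factor $e^{-h}$ plays two roles. As a *weight*, $e^{-h_0}$ makes the treatment independent of the covariates, which protects $\tau$ from a wrong baseline. As a *score*, $e^{-h}$ has its smallest conditional expectation at $h_0$.

The outcome model does affect the propensity fit, since it multiplies this score. At $\tau=\tau_0$, however, the multiplier has conditional mean $\alpha+\sigma^2+(f-f_0)^2$, which is a function of $X$ alone. A wrong baseline thus only reweights the covariates, and this leaves the optimum of a correct propensity model in place. Likewise, a wrong propensity model only reweights a correct regression. The constant $\alpha$ ensures that these stationary points are global minima.

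### 4.3 Theoretical Results

**Theorem 1** (Double robustness.) *Suppose Assumptions 1–3 hold,* $|f+\tau-\mu_0|\le B$ *on* $\mathcal H_f\times\mathcal H_\tau$, *and* $\alpha\ge B^2$. *Then all models satisfy*

$$
R(f,\tau,h)\ge R(f_0,\tau_0,h),\qquad R(f,\tau,h)\ge R(f,\tau_0,h_0). \tag{4}
$$

*The first inequality is strict unless* $(f,\tau)=(f_0,\tau_0)$ *almost everywhere. The second is strict unless* $(\tau,h)=(\tau_0,h_0)$ *almost everywhere. Hence the product loss is doubly robust, and its minimizers also recover whichever nuisance function is correctly modeled.*

*The threshold* $B^2$ *cannot be lowered. Moreover,* $\ell$ *is jointly convex in* $(f,\tau,h)$ *on the set where* $(Y-f-\tau)^2\le\alpha$.

The proof is in Appendix A. If outcomes and predictions lie in $[0,1]$, then $\alpha=1$ suffices. With linear models, the estimator is then a single convex program.

We next show that the form of (3) is forced. Let $\mathcal T$ be finite with at least two elements, and allow $\kappa$ to have zero entries. Let baselines range over a nonempty open interval $J$, and effects over a nonempty, relatively open, convex set $K\subseteq\{\tau\in\mathbb R^{\mathcal T}:\kappa\cdot\tau=0\}$. Put $\Omega=\{f\mathbf 1+\tau:f\in J,\tau\in K\}$. We describe the propensity model by its probabilities $\pi$, which range over the open simplex $\Delta$.

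A *pointwise loss* is any real function $\ell(t,y;\mu,\pi)$ of the treatment, the outcome, and the model outputs $(\mu,\pi)\in\Omega\times\Delta$ at the observed covariate. We assume neither continuity nor measurability.

Let $\mathcal P$ be the following small family of laws. The covariate takes at most two values, with true means in $\Omega$ and true propensities in $\Delta$. The noise $Y-\mu_0(X,T)$ is finitely supported and independent of $T$ given $X$.

**Theorem 2** (Uniqueness.) *Suppose a pointwise loss is doubly robust for all laws in* $\mathcal P$ *and all finite model classes with values in* $J,K,\Delta$. *Then every* $\kappa_t$ *is positive, and*

$$
\ell(t,y;\mu,\pi)=C\,w_t(\pi)\,(y-\mu_t)^2+S_t(\pi)+k_t(y),\qquad w_t(\pi)=\frac{\kappa_t}{\pi_t}\prod_{j}\Big(\frac{\pi_j}{\kappa_j}\Big)^{\kappa_j}. \tag{5}
$$

*Here* $C>0$, *and* $S$ *is a proper scoring rule, that is,* $\sum_tp_tS_t(\pi)\ge\sum_tp_tS_t(p)$ *for all* $p,\pi\in\Delta$.

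*Furthermore, fix finitely supported, mean-zero noise laws* $(\xi_t)_{t\in\mathcal T}$ *whose variances are not all equal. Enlarge* $\mathcal P$ *by also allowing the noise* $\xi_T$ *at either covariate value. Then no pointwise loss is doubly robust on the enlarged family.*

The proof is in Appendix B. We make three remarks.

First, $w_t$ is exactly the weight $e^{-h}$, so (3) is the case $S=\alpha w$. The freedom in $S$ is real: adding a cross-entropy, or any other proper scoring rule, preserves (4).

Second, the baseline must give positive weight to every arm. If it is the untreated outcome, as in the pseudo outcome of DONUT, no pointwise loss is doubly robust for all classes. For a constant effect and a baseline with a free intercept, the change to (2) is only a reparametrization.

Third, ordinary inverse propensity weights and overlap weights both fail, whatever propensity loss is added to them.

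We now turn to finite samples and drop Assumption 3. We measure its violation by $\varrho=\|\sigma^2-\overline{\sigma^2}\|$, where $\|\cdot\|$ is the $L^2$ norm under the data distribution.

**Assumption 4** (*Bounded models.*) *After rescaling,* $Y$ *and all predictions* $f+\tau$ *lie in* $[0,1]$, *and* $\alpha\ge4$. *The three classes are compact in the supremum norm.*

For $j\in\{f,\tau,h\}$, let $a_j$ be the $L^2$ distance from the true function to $\mathcal H_j$. Let $N_j$ be the smallest size of a $1/n$-net of $\mathcal H_j$ in the supremum norm. For $\eta\in(0,1)$, put

$$
\delta_j^2=\frac{\log(eN_j/\eta)}n,\qquad \delta=\delta_f+\delta_\tau+\delta_h,
$$

$$
r_f=a_f+a_\tau+\delta,\qquad r_h=a_h+a_\tau+\delta+\frac{\varrho}{\alpha}.
$$

The symbol $\lesssim$ hides constants that depend only on $L$. In particular, they do not depend on $\alpha$.

**Theorem 3** (Convergence.) *Suppose Assumptions 1, 2, and 4 hold. With probability at least* $1-\eta$, *every minimizer* $(\hat f,\hat\tau,\hat h)$ *of the sample average of (3) satisfies*

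$$
\|\hat f-f_0\|\lesssim r_f,\qquad \|\hat h-h_0\|\lesssim r_h,\qquad \|\hat\tau-\tau_0\|\lesssim\min(r_f,r_h).
$$

*If also* $\|\tau-\tau'\|_\infty\le\Lambda\|\tau-\tau'\|$ *on* $\mathcal H_\tau$ *for some* $\Lambda\ge1$, *then*

$$
\|\hat\tau-\tau_0\|\lesssim a_\tau+\delta_\tau+\Lambda\,r_fr_h. \tag{6}
$$

The proof is in Appendix C. The approximation error of either nuisance model does not enter the rate for the other. By (6), the effect is learned at the rate of its own class, up to a product of nuisance rates, without sample splitting. The classes may be neural networks with bounded weights and inputs, and they may grow with $n$.

The same argument covers the Gibbs posterior of Bissiri et al. (2016), with no cut in the feedback.

**Corollary 1** (Joint posterior.) *Suppose Assumptions 1–4 hold, with* $\alpha$ *and the classes fixed and* $\log N_j=o(n)$. *Put independent priors on the three classes and tilt them by* $\exp(-\zeta\sum_i\ell_i)$, *where* $\zeta>0$ *and* $\ell_i$ *is (3) at observation* $i$. *Suppose* $\tau_0$ *and at least one of* $f_0,h_0$ *lie in the* $L^2$ *supports of their priors. Then, for every* $r>0$, *the posterior mass of* $\{\|\tau-\tau_0\|>r\}$ *tends to zero in probability.*

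### 4.4 Adding Orthogonal Regularization

We return to the setting of Proposition 1 of Hatt and Feuerriegel (2021). The treatment is binary, $\kappa$ is uniform, and the conditional effect is a constant $\psi$. Take $\mathcal H_\tau=\{(t-\frac12)\theta:\theta\in\Theta\}$ with $\psi\in\Theta$. Define $\pi$ by $\operatorname{logit}\pi(x)=h(x,1)-h(x,0)$, and put

$$
U=Y-f(X)-(T-\tfrac12)\theta,\qquad W=T-\pi(X).
$$

With $\mathbb P_n$ denoting the sample average, the regularizer (1) is $\mathbb P_n(U-\epsilon W)^2$. We subtract its value at $\epsilon=0$ and minimize

$$
\mathbb P_n\,\ell+\lambda\,\mathbb P_n\big[(U-\epsilon W)^2-U^2\big] \tag{7}
$$

jointly over $f,\theta,h$ and $\epsilon\in\mathbb R$. We report $\hat\psi=\hat\theta+\hat\epsilon$.

**Theorem 4** (Efficiency.) *Suppose Assumptions 1, 2, and 4 hold. There is* $\lambda_0>0$, *depending only on* $L$, *such that for* $0<\lambda\le\lambda_0$, *with probability at least* $1-\eta$,

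$$
\left|\hat\psi-\psi-\frac{\mathbb P_n\big[(Y-\mu_0(X,T))(T-\pi_0(X))\big]}{\mathbb E[\operatorname{Var}(T\mid X)]}\right|\lesssim r_fr_h .
$$

*Hence* $\hat\psi$ *is consistent if either* $r_f\to0$ *or* $r_h\to0$. *If* $\sigma^2$ *is constant and* $r_fr_h=o(n^{-1/2})$ *for each fixed* $\eta$, *then*

$$
\sqrt n\,(\hat\psi-\psi)\xrightarrow{d}\mathcal N\Big(0,\ \frac{\sigma^2}{\mathbb E[\operatorname{Var}(T\mid X)]}\Big).
$$

The proof is in Appendix D. This variance is the efficiency bound of the homoskedastic partially linear model (Chamberlain, 1992), and it is the variance stated for DONUT. Here it is obtained with no assumption on the output of training.

## 5. An Exact Comparison with DONUT

We compare the two objectives in a case that can be solved by hand. Let $Y=b\,\pi_0(X)+\psi T+\xi$, with independent mean-zero noise $\xi$ and $b\ne0$. Give DONUT the true propensity score and the outcome model $\mu(x,t)=c+\theta t$. Put

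$$
v_1=\operatorname{Var}\pi_0(X)>0,\qquad v_2=\mathbb E[\pi_0(X)(1-\pi_0(X))],\qquad s=\theta-\psi.
$$

The residual is $(b-s)\pi_0-c-s(T-\pi_0)+\xi$. After minimizing over $c$, the population objective of DONUT is, up to a constant,

$$
(1+\lambda)(b-s)^2v_1+s^2v_2+\lambda(s+\epsilon)^2v_2 .
$$

DONUT reports $\theta$, so its asymptotic bias is

$$
s=b\,\frac{(1+\lambda)v_1}{(1+\lambda)v_1+v_2}.
$$

At $\lambda=0$, this is the bias of the unadjusted difference in means. Its magnitude *increases* with $\lambda$. The parameter $\epsilon$ absorbs the orthogonality constraint, so the constraint does not restrict $\theta$.

By Theorem 1, the product loss has no asymptotic bias in this example. This remains true when $\pi_0$ is unknown and is trained jointly in any class that contains it.

## 6. Conclusion

Joint training can be doubly robust. When the outcome variance does not depend on the treatment, the product loss achieves this for arbitrary bounded model classes, and its form is essentially forced.

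The results have limits. The effect model must be correct or well approximated. The three models must not share parameters, and the guarantees concern global minimizers. Assumption 3 typically fails for binary outcomes, in which case Theorem 3 carries the term $\varrho/\alpha$. Cross-fitted two-stage estimators need no variance condition (Chernozhukov et al., 2018; Kennedy, 2023), and we do not claim faster rates than theirs. We have not run experiments. Extending the theory to shared representations is a natural next step.

## References

Bahadori, M. T., Tchetgen Tchetgen, E., and Heckerman, D. End-to-end balancing for causal continuous treatment-effect estimation. *ICML*, 2022.

Bissiri, P. G., Holmes, C. C., and Walker, S. G. A general framework for updating belief distributions. *J. R. Stat. Soc. B*, 78, 2016.

Chamberlain, G. Efficiency bounds for semiparametric regression. *Econometrica*, 60, 1992.

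Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 21, 2018.

Chernozhukov, V., Newey, W., Quintas-Martínez, V., and Syrgkanis, V. RieszNet and ForestRiesz: Automatic debiased machine learning with neural nets and random forests. *ICML*, 2022.

Fissler, T. and Hoga, Y. Backtesting systemic risk forecasts using multi-objective elicitability. arXiv:2104.10673, 2021.

Friedman, J., Hastie, T., and Tibshirani, R. Additive logistic regression: A statistical view of boosting. *Ann. Statist.*, 28, 2000.

Gneiting, T. and Raftery, A. E. Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.*, 102, 2007.

Hatt, T. and Feuerriegel, S. Estimating average treatment effects via orthogonal regularization. arXiv:2101.08490, 2021.

Kennedy, E. H. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.*, 17, 2023.

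Luo, Y., Stephens, D. A., Graham, D. J., and McCoy, E. J. Nonparametric Bayesian inference for loss-defined parameters, with application to treatment effects. arXiv:2103.04086, 2021.

Nie, L., Ye, M., Liu, Q., and Nicolae, D. VCNet and functional targeted regularization for learning causal effects of continuous treatments. *ICLR*, 2021.

Robins, J. M., Hernán, M. A., and Wasserman, L. Discussion of "On Bayesian estimation of marginal structural models". *Biometrics*, 71, 2015.

Robins, J. M., Mark, S. D., and Newey, W. K. Estimating exposure effects by modelling the expectation of exposure conditional on confounders. *Biometrics*, 48, 1992.

Saarela, O., Belzile, L. R., and Stephens, D. A. A Bayesian view of doubly robust causal inference. *Biometrika*, 103, 2016.

Savage, L. J. Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.*, 66, 1971.

Shah, A., Shah, D., and Wornell, G. A computationally efficient method for learning exponential family distributions. *NeurIPS*, 2021.

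Shi, C., Blei, D. M., and Veitch, V. Adapting neural networks for the estimation of treatment effects. *NeurIPS*, 2019.

Vuffray, M., Misra, S., Lokhov, A., and Chertkov, M. Interaction screening: Efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

Wallace, M. P. and Moodie, E. E. M. Doubly-robust dynamic treatment regimen estimation via weighted least squares. *Biometrics*, 71, 2015.

Zhang, T., Yamane, I., Lu, N., and Sugiyama, M. A one-step approach to covariate shift adaptation. arXiv:2007.04043, 2020.

Zhao, Q. Covariate balancing propensity score by tailored loss functions. *Ann. Statist.*, 47, 2019.

Zigler, C. M., Watts, K., Yeh, R. W., Wang, Y., Coull, B. A., and Dominici, F. Model feedback in Bayesian propensity score estimation. *Biometrics*, 69, 2013.

## A. Proof of Theorem 1

We first introduce notation, which is also used in Appendices C and D. Put

$$
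\xi=Y-\mu_0(X,T),\qquad d=f-f_0,\qquad s=\tau-\tau_0,\qquad z=d+s,\qquad u=h-h_0 .
$$

Then $\bar u=\bar s=0$ and $\bar z=d$. Define the finite measure

$$
\nu(dx,dt)=\exp\big(\overline{\log p_0}(x)\big)\,P_X(dx)\,\kappa(dt).
$$

The law of $(X,T)$ is $e^{h_0}\nu$. Conditioning on $(X,T)$ gives

$$
R(f,\tau,h)=\int e^{-u}\,(\alpha+\sigma^2+z^2)\,d\nu . \tag{8}
$$

Hence $R(f,\tau,h)-R(f_0,\tau_0,h)=\int e^{-u}z^2\,d\nu$. This vanishes only if $z=0$, which means $d=s=0$. This proves the first inequality.

For the second, fix $x$ and put $A=\alpha+\sigma^2(x)\ge B^2$. The function $\log(A+z^2)$ has second derivative $2(A-z^2)/(A+z^2)^2$, so it is strictly convex on $[-B,B]$. Two applications of Jensen's inequality give

$$
\int e^{-u}(A+z^2)\,d\kappa\ \ge\ \exp\int\log(A+z^2)\,d\kappa\ \ge\ A+d^2 . \tag{9}
$$

Equality in the second step forces $s=0$. Equality in the first then forces $u$ to be constant in $t$, hence zero. Integrating over $x$ and using (8) proves the second inequality.

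Under the conditions of Definition 1, one of the two competitors in (4) is feasible. Double robustness follows.

For sharpness, let $\alpha<B^2$. Take $X$ constant, a binary treatment, uniform $\kappa$, $h_0=0$, and no noise. Choose $d\in(\sqrt\alpha,B)$ and a small centered $s\ne0$. Let $u$ be the centered version of $\log(\alpha+z^2)$. The first step of (9) is then an equality, and the second is strictly reversed by concavity. Thus

$$
R(f,\tau,h)<R(f,\tau_0,h_0)\le R(f,\tau_0,h).
$$

So no minimizer over $\{f\}\times\{\tau_0,\tau\}\times\{h_0,h\}$ has the true effect.

Finally, $\ell=\exp(-h+\log(\alpha+r^2))$ with $r=Y-f-\tau$. The exponent is convex for $r^2\le\alpha$, so $\ell$ is convex there. $\square$

## B. Proof of Theorem 2

We use two elementary facts.

**Lemma 1.** *Suppose a real function* $F$ *and a vector function* $b$ *on a line segment satisfy* $|F(v)-F(v')|\le\langle v-v',b(v)-b(v')\rangle$ *for all* $v,v'$. *Then* $F$ *is constant.*

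*Proof.* Split $[v,v']$ into $N$ equal pieces and add the inequalities. The right-hand sides sum to $\langle v-v',b(v)-b(v')\rangle/N$. Let $N\to\infty$. $\square$

**Lemma 2.** *Let* $S$ *be a linear combination of real-valued proper scoring rules on* $\Delta$. *Then* $H(q)=\sum_tq_tS_t(q/|q|_1)$ *is locally Lipschitz on the open positive orthant, and* $\partial_tH(q)=S_t(q/|q|_1)$ *almost everywhere.*

*Proof.* For a proper rule, $H$ is a finite minimum value of a family of linear functions. It is therefore concave, with supergradient $S(q/|q|_1)$. This gives both conclusions, and they pass to linear combinations. $\square$

A *stratum* $Q=(p,m,\xi)$ consists of a propensity $p\in\Delta$, a mean $m\in\Omega$, and finitely supported mean-zero noise $\xi$. Its risk is

$$
R_Q(\mu,\pi)=\sum_tp_t\,\mathbb E\,\ell(t,m_t+\xi;\mu,\pi).
$$

Write $f(\mu)=\kappa\cdot\mu$ and $\tau(\mu)=\mu-f(\mu)\mathbf 1$. We abbreviate $f\mathbf 1+\tau$ to $f+\tau$, and $e_t$ denotes a coordinate vector.

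**Step 1: Double robustness rules out feedback.** We show that, for all $Q,\mu,\pi$,

$$
R_Q(\mu,\pi)\ge R_Q(m,\pi), \tag{10}
$$

$$
R_Q(\mu,\pi)\ge R_Q\big(f(\mu)+\tau(m),\,p\big). \tag{11}
$$

Fix $f^*\in J$ and $\pi^*\in\Delta$. We first claim that there are a noiseless stratum $Q^*=(p^*,m^*,0)$ and $\tau^*\in K\setminus\{\tau(m^*)\}$ with

$$
R_{Q^*}(f^*+\tau^*,\pi^*)\le R_{Q^*}(f^*+\tau(m^*),\pi^*). \tag{12}
$$

Suppose not. Letting $p$ tend to the vertex $e_t$ then gives

$$
\ell(t,m_t;f^*+\tau,\pi^*)\ge\ell(t,m_t;f^*+\tau(m),\pi^*)
$$

for all $t$, $m\in\Omega$, and $\tau\in K$. Fix $m$, and take $\tau'\ne\tau(m)$ close to $\tau(m)$. For each $t$, there is $m'\in\Omega$ with $\tau(m')=\tau'$ and $m'_t=m_t$. The last display, applied to $m'$, gives

$$
\ell(t,m_t;f^*+\tau(m),\pi^*)\ge\ell(t,m_t;f^*+\tau',\pi^*).
$$

Averaging over $t$ yields (12) after all. This proves the claim.

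Now suppose (10) fails at $\mu=f+\tau$. Apply double robustness to $Q$ alone, with classes $\{f(m),f\}\times\{\tau(m),\tau\}\times\{\pi\}$. The minimum is below $R_Q(m,\pi)$ and is attained at $\tau(m)$. Hence $R_Q(f+\tau(m),\pi)<R_Q(m,\pi)$.

Let $X$ take two values, with strata $Q$ and $Q^*$, and write functions of $X$ as pairs. Use the classes

$$
\mathcal H_f=\{(f(m),f(m^*)),\,(f,f^*)\},\qquad \mathcal H_\tau=\{(\tau(m),\tau(m^*)),\,(\tau(m),\tau^*)\},
$$

and the single propensity model $(\pi,\pi^*)$. If $Q^*$ has small enough positive mass, every minimizer uses the baseline $(f,f^*)$. By (12), the wrong element of $\mathcal H_\tau$ then attains the minimum. This contradicts double robustness.

If (11) fails, the classes $\{f\}\times\{\tau(m),\tau\}\times\{p,\pi\}$ give $R_Q(f+\tau(m),\pi)<R_Q(f+\tau(m),p)$. The same contradiction follows with the single baseline $(f,f^*)$ and the propensity class $\{(p,p^*),(\pi,\pi^*)\}$.

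**Step 2: Loss differences are affine in $y$.** This is a version of Savage's characterization of losses for the mean, which we prove without regularity. Fix $t$ and $\pi$, and write $\ell_\mu(y)=\ell(t,y;\mu,\pi)$. Letting $p\to e_t$ in (10) gives $q(\ell_\mu-\ell_m)\ge0$ for every finitely supported law $q$ with mean $m_t$. Here $q(\cdot)$ denotes integration.

Let $\rho$ be a finitely supported signed measure that annihilates affine functions, and fix a compact segment in $\Omega$. Choose a finitely supported law $q^\circ$ that charges each point of the support of $\rho$. Choose $y_-<y_+$ far enough out that, for each $m$ on the segment, an equal mixture $q_m$ of $q^\circ$ and a law on $\{y_-,y_+\}$ has mean $m_t$. Then

$$
q_m-q_\mu=(m_t-\mu_t)\rho_1,\qquad \rho_1(g)=\frac{g(y_+)-g(y_-)}{y_+-y_-}.
$$

For some $\varepsilon>0$ independent of $m$, both $q_m\pm\varepsilon\rho$ are laws with mean $m_t$. Therefore

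$$
\varepsilon|\rho(\ell_\mu-\ell_m)|\le q_m(\ell_\mu-\ell_m)\le(q_m-q_\mu)(\ell_\mu-\ell_m)=(m_t-\mu_t)\,\rho_1(\ell_\mu-\ell_m).
$$

By Lemma 1, $\rho(\ell_\mu)$ is constant in $\mu$. Hence $\ell_\mu-\ell_m$ is affine, and there is a function $b_t$ on $\Omega$ with

$$
\ell_\mu(y)-\ell_m(y)=D_t(m,\mu)-\big(b_t(\mu)-b_t(m)\big)(y-m_t), \tag{13}
$$

where $D_t(m,\mu)=\ell_\mu(m_t)-\ell_m(m_t)\ge0$. Setting $y=\mu_t$ gives

$$
0\le D_t(m,\mu)\le(\mu_t-m_t)\big(b_t(\mu)-b_t(m)\big). \tag{14}
$$

In particular, $\mu_t>m_t$ implies $b_t(\mu)\ge b_t(m)$. So there is a nondecreasing function $\beta_t$ on the open interval $I_t=\{\mu_t:\mu\in\Omega\}$ with $\beta_t(\mu_t-)\le b_t(\mu)\le\beta_t(\mu_t+)$.

**Step 3: The loss is an inverse-weighted square.** Keep $\pi$ fixed and put $F=\sum_t\pi_tb_t$. Let $f(\mu)=f(m)=f$, and choose $z_0>0$ with $f\pm z_0\in J$. Apply (11) to the noiseless strata with propensity $\pi$ and means $m\pm z_0\mathbf 1$. With (13) and (14), this gives

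$$
z_0|F(\mu)-F(m)|\le\sum_t\pi_tD_t(m,\mu)\le\sum_t\pi_t(\mu_t-m_t)\big(b_t(\mu)-b_t(m)\big).
$$

By Lemma 1, $F$ depends only on $\kappa\cdot\mu$. Also $F=\sum_t\pi_t\beta_t(\mu_t)$ almost everywhere. Differentiating along $\kappa_je_t-\kappa_te_j$ gives, as distributions on $\Omega$,

$$
\kappa_j\pi_t\,\beta_t'(\mu_t)=\kappa_t\pi_j\,\beta_j'(\mu_j). \tag{15}
$$

Suppose $\kappa_t=0$. Choosing $j$ with $\kappa_j>0$ shows that $\beta_t$ is constant. Take $m\in\Omega$ at which all $\beta_j$ are continuous, and let $\mu=m+\varepsilon e_t\in\Omega$ with $\varepsilon\ne0$. Then $b_j(\mu)=b_j(m)$ for all $j$. By (13) and (14), the losses at $\mu$ and $m$ coincide. These two models have the same baseline and different effects, which contradicts double robustness.

So all $\kappa_t$ are positive. By (15), the distributions $\pi_t\beta_t'(\mu_t)/\kappa_t$ coincide. Since they depend on different coordinates, they equal a constant $2c(\pi)\ge0$. Thus $b_t(\mu)=2\omega_t\mu_t+\text{const}$, where $\omega_t(\pi)=c(\pi)\kappa_t/\pi_t$.

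By (13), the quantity $\ell_\mu(y)-\omega_t(y-\mu_t)^2$ changes by $D_t(m,\mu)-\omega_t(\mu_t-m_t)^2$ between $m$ and $\mu$. By (14), this change is at most $\omega_t(\mu_t-m_t)^2$ in absolute value. Lemma 1 now gives

$$
\ell(t,y;\mu,\pi)=\omega_t(\pi)(y-\mu_t)^2+k_t(y,\pi).
$$

**Step 4: The weights carry the geometric mean.** Apply (11) with $\mu=m-z\mathbf 1$. For all $m$, all $\xi$, and all small $z$, it shows that

$$
(z^2+\mathbb E\xi^2)\,\omega_t(\pi)+\mathbb E\,k_t(m_t+\xi,\pi) \tag{16}
$$

is a proper scoring rule.

Varying $z$ shows that Lemma 2 applies to $\omega$. Its function $H$ is $|q|_1\,c(q/|q|_1)$, so $\partial_tH=\kappa_tH/q_t$ almost everywhere. Hence $H(q)/\prod_jq_j^{\kappa_j}$ is locally Lipschitz with zero gradient, and so it is constant. This gives $\omega=Cw$. We have $C>0$, since otherwise the loss would not depend on $\mu$.

Next, vary only $m_t$ in (16). The difference of the two rules has only its $t$-th component nonzero. By Lemma 2, its function $H$ depends on $q_t$ alone. Since $H$ is homogeneous of degree one, that component is constant in $\pi$.

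Fix $\pi,\pi^\circ$ and put $g=k_t(\cdot,\pi)-k_t(\cdot,\pi^\circ)$. We have shown that $y\mapsto\mathbb E\,g(y+\xi)$ is locally constant on $I_t$ for every $\xi$. Taking $\xi=0$ shows that $g$ is constant on $I_t$.

Given $y_1\in\mathbb R$, choose $y_0\in I_t\setminus\{y_1\}$. Let $\xi$ take two values: $y_1-y_0$, and a value of opposite sign small enough to keep $y_0+\xi$ in $I_t$. It follows that $g$ is constant near $y_1$. Hence $g$ is constant on $\mathbb R$, and $k_t(y,\pi)=k_t(y)+S_t(\pi)$. By (16) with $z=0$ and $\xi=0$, the rule $S$ is proper. This proves (5).

**Step 5: Unequal variances.** A loss that is doubly robust on the enlarged family has the form (5). Step 1 applies unchanged to the new strata. Put $\sigma_t^2=\mathbb E\xi_t^2$. By (11) with $\mu=m$, the rule $C\sigma_t^2w_t+S_t$ is proper.

So Lemma 2 applies to $(\sigma_t^2w_t)_t$. Its function is

$$
H(q)=\Big(\sum_j\kappa_j\sigma_j^2\Big)\prod_j(q_j/\kappa_j)^{\kappa_j},
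$$

and $\partial_tH=(\sum_j\kappa_j\sigma_j^2)\,w_t$. Thus $\sigma_t^2=\sum_j\kappa_j\sigma_j^2$ for every $t$, a contradiction. $\square$

## C. Proofs of Theorem 3 and Corollary 1

Constants $c,C>0$ depend only on $L$. All errors are bounded, so we may assume $\delta\le1$. The norm $\|\cdot\|$ is equivalent to that of $L^2(\nu)$, in which $d$ and $s$ are orthogonal. Hence $\|d\|+\|s\|\lesssim\|z\|$. We write $\mathbb P$ for expectation with the models held fixed.

**Concentration.** Consider a family of functions $g$ indexed by $(f,\tau,h)$. Suppose they are bounded by $C$ and are $C$-Lipschitz in the index for the supremum norms. With probability at least $1-\eta/20$, uniformly over the family,

$$
|(\mathbb P_n-\mathbb P)g|\lesssim\delta\|g\|+\delta^2\|g\|_\infty+1/n . \tag{17}
$$

This is Bernstein's inequality with a union bound over the product of the three nets. Passing to the nearest net point changes each term by $O(1/n)$. If $g$ depends only on $\tau$, we may replace $\delta$ by $\delta_\tau$.

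Appendices C and D use (17) for fewer than twenty families. We work on the event where it holds for all of them.

**Lemma 3.** *Put* $V^2=\|u\|^2+\|s\|^2/\alpha$ *and* $\delta_+=\delta+\varrho/\alpha$. *For all models,*

$$
c\|z\|^2-C\delta^2\le\mathbb P_n\big[\ell(f,\tau,h)-\ell(f_0,\tau_0,h)\big]\le C\|z\|^2+C\delta^2, \tag{18}
$$

$$
cV^2-C\delta_+^2\le\alpha^{-1}\,\mathbb P_n\big[\ell(f,\tau,h)-\ell(f,\tau_0,h_0)\big]\le CV^2+C\delta_+^2. \tag{19}
$$

*Proof.* The function in (18) is $g=e^{-h}(z^2-2z\xi)$. Its mean is $\mathbb P[e^{-h}z^2]$, and $|g|\lesssim|z|$. So (18) follows from (17).

Let $g$ be the function in (19), including the factor $\alpha^{-1}$. It is bounded and Lipschitz uniformly in $\alpha\ge4$. Also $|g|\lesssim|u|+|s|/\alpha$, so $\|g\|\lesssim V$. Put $A=\alpha+\overline{\sigma^2}$ and $\Phi(u,z)=e^{-u}(A+z^2)$. By (8),

$$
\alpha\,\mathbb Pg=\int\big[\Phi(u,z)-\Phi(0,d)\big]\,d\nu+\int(e^{-u}-1)\big(\sigma^2-\overline{\sigma^2}\big)\,d\nu .
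$$

The second integral is at most $C\varrho\|u\|$ in absolute value.

For the first, expand $\Phi$ at $(0,d)$. The linear term $-(A+d^2)u+2ds$ integrates to zero, because $u$ and $s$ are centered. At an intermediate point $(u',z')$, we have $|u'|\le2L$ and $|z'|\le1$, and the Hessian form is

$$
e^{-u'}\big[(A+z'^2)u^2-4z'us+2s^2\big].
$$

Since $4|z'us|\le4z'^2u^2+s^2$, the bracket lies between $(\alpha-3)u^2+s^2$ and $(\alpha+6)u^2+3s^2$. So the first integral lies between $c\alpha V^2$ and $C\alpha V^2$. Now apply (17) and Young's inequality. $\square$

**Nuisance models.** Let $f^*,\tau^*,h^*$ be best $L^2$ approximations in the three classes. Hats denote quantities evaluated at the minimizer. Compare the minimizer with $(f^*,\tau^*,\hat h)$ using (18), and with $(\hat f,\tau^*,h^*)$ using (19). In each comparison, the subtracted loss is the same for both points. We obtain

$$
\|\hat d\|+\|\hat s\|\lesssim r_f,\qquad \|\hat u\|\lesssim r_h . \tag{20}
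$$

**Treatment effect.** Put $\phi=\hat\tau-\tau^*$ and $s^*=\tau^*-\tau_0$. Comparing the minimizer with $(\hat f,\tau^*,\hat h)$ gives

$$
\mathbb P_n\big[e^{-\hat h}\phi^2\big]\le2\,\mathbb P_n\big[e^{-\hat h}\phi\,(\xi-\hat d-s^*)\big].
$$

Use $2|\phi s^*|\le\phi^2/2+2s^{*2}$. Then apply (17), with $\delta_\tau$, to $\phi^2$, to $s^{*2}$, and to the mean-zero function $e^{-h_0}\phi\xi$. This yields

$$
\|\phi\|^2\lesssim a_\tau^2+\delta_\tau^2+|\mathbb P_n\gamma|,\qquad \gamma=\phi\big[(e^{-\hat h}-e^{-h_0})\xi-e^{-\hat h}\hat d\big]. \tag{21}
$$

Because $\phi$ is centered and $\hat d$ depends only on $x$,

$$
\mathbb P\gamma=-\int(e^{-\hat u}-1)\,\phi\,\hat d\;d\nu .
$$

Moreover, $|\gamma|\lesssim|\phi|(|\hat u|+|\hat d|)$. Hence (17) and (20) give two bounds:

$$
|\mathbb P_n\gamma|\lesssim\|\phi\|\,r_h+\delta^2,
$$

$$
|\mathbb P_n\gamma|\lesssim\|\phi\|_\infty\big(r_fr_h+\delta(r_f+r_h)+\delta^2\big)+1/n\lesssim\|\phi\|_\infty\,r_fr_h+\delta_\tau^2 .
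$$

Inserting the first in (21) gives $\|\phi\|\lesssim r_h$. Inserting the second, with $\|\phi\|_\infty\le\Lambda\|\phi\|$, gives $\|\phi\|\lesssim a_\tau+\delta_\tau+\Lambda r_fr_h$. Together with $\|\hat s\|\le\|\phi\|+a_\tau$ and (20), this proves Theorem 3. $\square$

**Proof of Corollary 1.** Here $\varrho=0$, and $\delta\to0$ for fixed $\eta$. Suppose $h_0$ is in the support of its prior, and let $\Pi$ be the prior of $(\tau,h)$. Given $f$, the term $\ell(f,\tau_0,h_0)$ cancels from the posterior of $(\tau,h)$. By (19), for any $\rho>0$, the conditional posterior mass of $\{\|s\|>r\}$ is at most

$$
\frac{\exp\big(-\zeta n\alpha\,(cr^2/\alpha-C\rho^2-2C\delta^2)\big)}{\Pi(V\le\rho)} .
$$

The denominator is positive. For small fixed $\rho$, the bound tends to zero uniformly in $f$. If instead $f_0$ is in the support, condition on $h$ and use (18) with $\|s\|\lesssim\|z\|$. Since $\eta$ is arbitrary, the claim follows. $\square$

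## D. Proof of Theorem 4

We have $|W|\ge(1+e^{2L})^{-1}$. For fixed $(f,\theta,h)$, the optimal $\epsilon$ in (7) is $\mathbb P_n[UW]/\mathbb P_n[W^2]$. This is bounded, so we may again assume $\delta\le1$.

At this value of $\epsilon$, the penalty equals $-\lambda(\mathbb P_n[UW])^2/\mathbb P_n[W^2]$. Since $\epsilon=0$ is always feasible, every $(f,\tau,h)$ satisfies

$$
\mathbb P_n\,\ell(\hat f,\hat\tau,\hat h)\le\mathbb P_n\,\ell(f,\tau,h)+C\lambda\big(\mathbb P_n[\hat U\hat W]\big)^2 . \tag{22}
$$

Since $U=\xi-z$,

$$
\mathbb P[UW]=-\mathbb P[zW]=-\mathbb P[d(\pi_0-\pi)]-\mathbb P[sW].
$$

In absolute value, this is at most $\|z\|$, and also at most $C(\|u\|+\|s\|)$. By (17),

$$
\big(\mathbb P_n[UW]\big)^2\lesssim\min\big(\|z\|^2,\ \alpha V^2\big)+\delta^2 .
$$

For $\lambda\le\lambda_0(L)$, the last term in (22) is therefore absorbed by the lower bounds in (18) and (19). The two comparisons that gave (20) remain valid. Hence

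$$
\|\hat d\|+|\hat\theta-\psi|\lesssim r_f,\qquad\|\hat\pi-\pi_0\|\lesssim r_h .
$$

Now insert $\hat U=\xi-\hat d-(\hat\theta-\psi)(T-\frac12)$ in the formula for $\hat\epsilon$. This gives the identity

$$
(\hat\psi-\psi)\,\mathbb P_n[\hat W^2]=\mathbb P_n[\xi(T-\pi_0)]+\mathbb P_n[\xi(\pi_0-\hat\pi)]-\mathbb P_n[\hat d\,\hat W]+(\hat\theta-\psi)\,\mathbb P_n\big[(\tfrac12-\hat\pi)\hat W\big].
$$

We bound the last three terms by (17), using $\delta\le\min(r_f,r_h)$.

- The function $\xi(\pi_0-\hat\pi)$ has mean zero, so its average is $O(\delta r_h)$.
- The function $\hat d\hat W$ has mean $\mathbb P[\hat d(\pi_0-\hat\pi)]=O(r_fr_h)$ and fluctuation $O(\delta r_f)$.
- The last average is $O(r_h)$, and its coefficient is $O(r_f)$.

All three terms are thus $O(r_fr_h)$.

Finally, $\mathbb P_n[\hat W^2]$ is bounded below and differs from $\mathbb E[\operatorname{Var}(T\mid X)]$ by $O(r_h)$. Since $\mathbb P_n[\xi(T-\pi_0)]=O(\delta)$, replacing the denominator costs another $O(r_fr_h)$. This proves the expansion.

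If one of $r_f,r_h$ tends to zero, the other stays bounded, which gives consistency. For constant $\sigma^2$, the variable $\xi(T-\pi_0)$ has variance $\sigma^2\,\mathbb E[\operatorname{Var}(T\mid X)]$, and the central limit theorem gives the limit law. $\square$
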